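\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\title{A Short Proof of the Solvability Theorem for Quadratic
Programming with One Inequality Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic program with one inequality quadratic constraint (QP1QC)
can be unbounded below, and it can have a finite infimum that is not
attained. Under the primal Slater condition, Hsia, Lin and Sheu
characterized both situations through the matrix pencil of the two
quadratic terms. We give a short, self-contained proof of their
characterization. A Lagrange multiplier is written down as the infimum
of a ratio and is verified on a single line. If the infimum of the
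program is not attained, a minimizing sequence escapes in a direction
which allows the pencil only one positive semidefinite member. Beyond
calculus, the proof needs only the diagonalization of one symmetric
matrix. In particular, the S-lemma is proved rather than assumed.
\end{abstract}

{\bf Keywords}: Quadratically constrained quadratic program, matrix
pencil, Slater condition, S-lemma, attainment of the infimum.

\section{Introduction}

Among nonconvex quadratically constrained quadratic programs, those
with a single constraint are the best understood. They have the form
\[
\begin{array}{rl}
{\rm (QP1QC)}:\quad \inf & F(x)=x^TAx-2f^Tx\\
{\rm s.t.} & G(x)=x^TBx-2g^Tx\le\mu,
\end{array}
\]
with real symmetric $n\times n$ matrices $A,B$, vectors
$f,g\in\mathbb{R}^n$ and $\mu\in\mathbb{R}$. The trust region
subproblem \cite{ms} is the case $B\succ0$, $g=0$. Much of the general
theory, for example \cite{flsx,More}, rests on one or both of the
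following assumptions.
\\[5pt]
\textbf{Primal Slater Condition}: $G(x_0)<\mu$ for some $x_0$.
\\[5pt]
\textbf{Dual Slater Condition}: $A+\sigma B\succ0$ for some
$\sigma\ge0$.
\\[5pt]
Assuming only the first, Hsia, Lin and Sheu \cite{hls} settled the
solvability of (QP1QC) in terms of the interval
\[
I_{\succeq}(A,B)=\{\sigma\in\mathbb{R}\mid A+\sigma B\succeq0\}.
\]
Their main theorem \cite[Theorem 7]{hls} says that a finite infimum is
unattained exactly when this interval is one point and an explicit
quadratic equation or inequality has no solution. It comes with a
criterion for unboundedness \cite[Theorem 5]{hls}, and its core is that
a finite infimum is attained when the interval has more than one point
\cite[Theorem 6]{hls}.

The proof in \cite{hls} obtains a multiplier from the S-lemma and
semidefinite duality. It then develops the structure of the pencil,
splits the variables and distinguishes three cases. The principal case
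is referred to earlier existence theorems under the dual Slater
condition, and Mor\'e's optimality conditions \cite{More} finish the
argument. Later treatments give finer structural or algorithmic
information with heavier tools. Jiang, Li and Wu \cite{jlw} and Adachi
and Nakatsukasa \cite{an} classify the problem by the canonical form of
a symmetric pair. Nguyen and Nguyen \cite{nn} combine block
decompositions with Mor\'e's results. For an equality constraint, see
Xia, Wang and Sheu \cite{xws}.

A self-contained proof must also account for the S-lemma.
Yakubovich's argument \cite{yak} uses homogenization, Dines' convexity
theorem and separation; other proofs can be found in \cite{pt,tt}. The
closest to ours are the arguments of Flores-Baz\'an and Opazo \cite{fo}
and of Huy et al.\ \cite[Section 4]{huy}. They restrict $F$ and $G$ to
lines and show, case by case, that $(F,G)(\mathbb{R}^n)+\mathbb{R}^2_+$
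is convex, after which separation yields a multiplier.

We prove the three theorems of \cite{hls} in full by two short
arguments. The first keeps the idea of restricting to a line, but needs
neither the convex set nor the separation. It defines the multiplier as
an extremal ratio, a classical device familiar from the one-dimensional
step of the Hahn--Banach theorem. The second normalizes an unbounded
minimizing sequence, as is usual for theorems of Frank--Wolfe type
\cite{bo,lz}. It replaces the structure theory of the pencil, the three
cases and the quoted existence theorems. The results are known, and the
contribution is the proof.

Section \ref{sec:mult} constructs the multiplier. Section
\ref{sec:solve} proves the three theorems. Section \ref{sec:sdc}
recovers the simultaneously diagonalizable case and gives two examples,
and Section \ref{sec:concl} concludes.

\section{(QP1QC) under Primal Slater Condition}\label{sec:mult}

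Let $v$ be the infimum of (QP1QC), and put
\[
h(x)=G(x)-\mu,\qquad L(x,\sigma)=F(x)+\sigma h(x).
\]
The next lemma is the S-lemma with an explicit multiplier.

\begin{lem}\label{lem:mult}
Assume the primal Slater condition and $v>-\infty$. Define
\begin{equation}\label{lambda}
\lambda=\inf_{h(x)<0}\ \frac{F(x)-v}{-h(x)}.
\end{equation}
Then $0\le\lambda<\infty$, and $L(x,\lambda)\ge v$ for all
$x\in\mathbb{R}^n$.
\end{lem}

\begin{proof}
The ratios in (\ref{lambda}) form a nonempty set of nonnegative
numbers, so $0\le\lambda<\infty$. The inequality
$L(\cdot,\lambda)\ge v$ holds where $h<0$ by (\ref{lambda}), and where
$h=0$ by feasibility. Suppose it fails at a point $y$ with $h(y)>0$.
Choose $s>\lambda$ so close to $\lambda$ that $L(y,s)<v$. By
(\ref{lambda}), there is also an $x$ with $h(x)<0$ and $L(x,s)<v$. The
polynomials
\[
p(t)=h\big(x+t(y-x)\big),\qquad q(t)=L\big(x+t(y-x),s\big)-v
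\]
have degree at most two, with $p(0)<0<p(1)$ and $q(0),q(1)<0$. Since
$F\ge v$ at feasible points,
\begin{equation}\label{line}
q(t)\ge s\,p(t)\quad\hbox{whenever } p(t)\le0.
\end{equation}

Now $p$ has a zero in $(0,1)$, and $q\ge0$ there. As $q(0),q(1)<0$, the
polynomial $q$ is a strictly concave quadratic and is negative outside
$(0,1)$. By (\ref{line}), $p$ has no zero outside $(0,1)$. Hence $p<0$
on $(-\infty,0]$ and $p>0$ on $[1,\infty)$, which forces $p$ to have
degree one. But then $q(t)-s\,p(t)\to-\infty$ as $t\to-\infty$,
contradicting (\ref{line}).
\end{proof}

\section{Solvability of (QP1QC) via Minimizing Sequences}
\label{sec:solve}

For a symmetric matrix $M$, write $N(M)$, $\mathcal{R}(M)$ and $M^+$
for its null space, range and Moore--Penrose inverse. We use two facts,
both immediate in an orthonormal basis that diagonalizes $M$.
\begin{itemize}
\item[(E1)] If $M\succeq0$ and $d^TMd=0$, then $Md=0$.
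\item[(E2)] The function $x^TMx-2b^Tx$ is bounded below if and only if
$M\succeq0$ and $b\in\mathcal{R}(M)$. Its set of minimizers is then
$M^+b+N(M)$.
\end{itemize}

\begin{thm}[{\cite[Theorem 5]{hls}}]\label{thm:bounded}
Assume the primal Slater condition. Then $v=-\infty$ if and only if no
$\sigma$ satisfies
\begin{equation}\label{dual}
\sigma\ge0,\qquad A+\sigma B\succeq0,\qquad
f+\sigma g\in\mathcal{R}(A+\sigma B).
\end{equation}
\end{thm}

\begin{proof}
If $v>-\infty$, then $\lambda$ satisfies (\ref{dual}) by Lemma
\ref{lem:mult} and (E2). If $\sigma$ satisfies (\ref{dual}), then
$L(\cdot,\sigma)$ is bounded below, and $F\ge L(\cdot,\sigma)$ on the
feasible set.
\end{proof}

When $v$ is finite, the lemma also describes the optimal solutions.
Put $M=A+\lambda B\succeq0$. Every feasible $x$ satisfies
\[
v\le L(x,\lambda)\le F(x).
\]
Together with Lemma \ref{lem:mult}, this shows that the infimum of
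$L(\cdot,\lambda)$ over $\mathbb{R}^n$ equals $v$. By (E2) it is
attained exactly on
\[
S=M^+(f+\lambda g)+N(M).
\]
A feasible point is optimal when both inequalities above are
equalities, and only then. Thus
\begin{equation}\label{opt}
x\hbox{ is optimal}\iff x\in S,\quad h(x)\le0,\quad \lambda h(x)=0.
\end{equation}

\begin{thm}[{\cite[Theorem 6]{hls}}]\label{thm:interval}
Assume the primal Slater condition and $v>-\infty$. If
$I_{\succeq}(A,B)$ has more than one point, then $v$ is attained.
\end{thm}

\begin{proof}
We suppose that $v$ is not attained and show that
$I_{\succeq}(A,B)=\{\lambda\}$. By (\ref{opt}), $h$ has no zero on $S$.
Fix $\bar x\in S$ and let $K=N(A)\cap N(B)$.

For $z\in K$, the line $\bar x+tz$ lies in $S$, so
$h(\bar x+tz)=h(\bar x)-2t\,g^Tz$ never vanishes. Hence $g^Tz=0$, and
then $f^Tz=(M\bar x-\lambda g)^Tz=0$. Thus $F$ and $h$ are invariant
under translation by $K$, and there are feasible points
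$x_k\in K^\perp$ with $F(x_k)\to v$.

A cluster point of $(x_k)$ would be optimal, so $\|x_k\|\to\infty$.
Along a subsequence, $x_k/\|x_k\|$ tends to a unit vector
$d\in K^\perp$. Dividing $F(x_k)$ and $h(x_k)$ by $\|x_k\|^2$ gives
$d^TAd=0$ and $d^TBd\le0$. Therefore
\[
0\le d^TMd=\lambda\,d^TBd\le0,
\]
and $Md=0$ by (E1). If $d^TBd<0$, then $\lambda=0$, and for large $t$
the point $\bar x+td\in S$ is feasible, hence optimal by (\ref{opt}).
So $d^TBd=0$. Also $Bd\ne0$, because $Md=0$ and $d\notin K$. In
summary,
\begin{equation}\label{direction}
d^TAd=d^TBd=0,\qquad Md=0,\qquad Bd\ne0.
\end{equation}

For any $\sigma\in I_{\succeq}(A,B)$, (E1) now gives
$(A+\sigma B)d=0$. Subtracting $Md=0$ leaves $(\sigma-\lambda)Bd=0$,
so $\sigma=\lambda$.
\end{proof}

\begin{rem}
Removing the common null space and subtracting two members of the pencil
are ideas taken from \cite[Theorems 6 and 3(a)]{hls}. Moving from
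$\bar x$ along a null vector of $M$ is the usual step in the hard case
of trust region methods \cite{ms}. The saving comes from applying the
subtraction to the one vector $d$ supplied by the minimizing sequence.
No positive definite pencil has to be extracted, and no reduced problem
has to be solved.
\end{rem}

The main theorem follows at once.

\begin{thm}[{\cite[Theorem 7]{hls}}]\label{thm:main}
Assume the primal Slater condition and $v>-\infty$. Then $v$ is not
attained if and only if $I_{\succeq}(A,B)=\{\sigma^*\}$ for some
$\sigma^*\ge0$ and no vector $y$ satisfies
\begin{equation}\label{test}
\left\{\begin{array}{ll}
G\big((A+\sigma^*B)^+(f+\sigma^*g)+Vy\big)=\mu,&\hbox{if }\sigma^*>0,\\
G\big(A^+f+Vy\big)\le\mu,&\hbox{if }\sigma^*=0.
\end{array}\right.
\end{equation}
Here the columns of $V$ form a basis of $N(A+\sigma^*B)$.
\end{thm}

\begin{proof}
The set $I_{\succeq}(A,B)$ contains $\lambda$. If it contains another
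point, $v$ is attained by Theorem \ref{thm:interval}. Otherwise it
equals $\{\sigma^*\}$ with $\sigma^*=\lambda\ge0$, and the argument of
$G$ in (\ref{test}) runs through $S$ as $y$ varies. By (\ref{opt}),
this argument is optimal exactly when $y$ satisfies (\ref{test}).
\end{proof}

\begin{rem}
Without a Slater point, a finite infimum is always attained, as observed
in \cite[Section 2]{hls}. Indeed, $h\ge0$ everywhere, so a nonempty
feasible set is the set of minimizers of $h$. It is affine by (E2), and
(E2) applies again to the restriction of $F$.
\end{rem}

\section{(QP1QC) with and without SDC}\label{sec:sdc}

The matrices $A,B$ are simultaneously diagonalizable via congruence
(SDC) if an invertible linear change of variables makes both diagonal.
We have not used this property, but the known attainment result for it
(\cite{flsx}, \cite[Remark 3]{jlw}) can be read from the same vector
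$d$.

\begin{cor}\label{cor:sdc}
Assume the primal Slater condition and $v>-\infty$. If $A,B$ are SDC,
then $v$ is attained.
\end{cor}

\begin{proof}
We may take $A$ and $B$ diagonal. Suppose that $v$ is not attained, and
let $d$ satisfy (\ref{direction}). For each $x\in S$, the line $x+td$
lies in $S$, so $h(x+td)=h(x)+2t\,d^T(Bx-g)$ never vanishes. Hence
$d^TBx=d^Tg$ on $S$, and $Bd$ is orthogonal to $N(M)$. But diagonal
matrices commute, so $MBd=BMd=0$ and $Bd\in N(M)$. This gives $Bd=0$, a
contradiction.
\end{proof}

\begin{exam}
Consider $\inf\{x_2^2\mid -2x_1x_2\le-2\}$, which is
\cite[Example 3]{hls}. Here $v=0$, formula (\ref{lambda}) gives
$\lambda=0$, and $S$ is the $x_1$-axis, which has no feasible point.
The minimizing sequence $(k,1/k)^T$ escapes in the direction
$d=(1,0)^T$, with $Bd=(0,-1)^T$. Accordingly
$I_{\succeq}(A,B)=\{0\}$, and $A,B$ are not SDC.
\end{exam}

\begin{exam}
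Let $A={\rm diag}(1,0)$ and $B={\rm diag}(1,-1)$. Then
$I_{\succeq}(A,B)=[-1,0]$ and $N(A)\cap N(B)=\{0\}$. The pencil is
positive definite only for $-1<\sigma<0$, so the dual Slater condition
fails. For such a pair, the appeal to that condition in Case (d) of the
proof of \cite[Theorem 6]{hls} needs a supplement, for instance
Corollary \ref{cor:sdc}. The proof of Theorem \ref{thm:interval} needs
none, since its last step allows $\sigma$ to have either sign.
\end{exam}

\section{Conclusions}\label{sec:concl}

The solvability theorem of Hsia, Lin and Sheu rests on two elementary
observations. The ratio (\ref{lambda}) is a Lagrange multiplier, because
a failure would already be visible on one line. An unattained infimum
produces a direction (\ref{direction}) that is annihilated by every
positive semidefinite member of the pencil but not by $B$, so there is
only one such member. Semidefinite duality, convexity of joint ranges,
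canonical forms and the existence theory under the dual Slater
condition can all be left out of the proof.

\end{document}
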